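# WHEN IS THE ORACLE PROPERTY UNIFORM? MODEL SELECTION IN ARCH MODELS WITH PARAMETERS ON THE BOUNDARY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nielsen and Rahbek (2023) show that penalization replaces the non-standard limit theory of boundary problems by a Gaussian oracle limit. We ask whether, in their leading example of ARCH models, this limit can hold uniformly in the parameter. In regular models it cannot. For the Gaussian ARCH($q$) model with $d_N$ non-zero coefficients at coprime lags, and returns with tail index $\kappa$, we give exact answers. The Fisher information is finite if and only if $\kappa+d_N>4$. A selection consistent estimator with a locally uniform oracle limit exists if and only if $\kappa+d_N\le4$. An estimator which is selection consistent and uniformly $\sqrt n$-consistent on a fixed neighborhood exists if and only if $\kappa+q<5$. Post-estimation with BIC is then such an estimator, and confidence intervals which ignore the selection are uniformly valid. SCAD and hard thresholding can be tuned to be such estimators if and only if exactly one lag is redundant and $3<\kappa+d_N<4$.

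## 1 Introduction

This paper studies lag selection in autoregressive conditional heteroskedastic (ARCH) models, whose coefficients are non-negative and may be zero. Building on Fan and Li (2001), Nielsen and Rahbek (2023), henceforth NR, give conditions under which the penalized quasi-maximum likelihood estimator (pQMLE) finds the zero coefficients and estimates the others as well as if the zeros were known. This oracle property concerns one fixed parameter value. Our question is whether the Gaussian approximation remains valid when some coefficients are small rather than zero.

The expected answer is no. Leeb and Pötscher (2008) show that no sparse estimator is uniformly $\sqrt n$-consistent, and note that their argument extends to locally asymptotically normal time series models. See also Yang (2005) and, for confidence sets, Pötscher (2009). Kock (2016) and Reichold and Schneider (2025) find corresponding losses, relative to rate $n$, in regressions with unit roots.

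We show that in stationary ARCH models the answer can be yes, and determine exactly when. If the information about a zero coefficient is infinite, the values which consistent selection fails to detect can be of smaller order than $n^{-1/2}$. Omitting such a lag does not disturb the other estimates, which converge at the usual rate. Faster rates under infinite information are classical, see Ibragimov and Has'minskii (1981). The work lies in finding when the information is infinite, and in controlling the likelihood uniformly as coefficients approach zero at arbitrary and different speeds.

Existing boundary theory for the unweighted QMLE in ARCH models assumes six moments of the returns, see Francq and Zakoïan (2007, 2009), as does the simulation design of NR. Francq and Zakoïan (2010, Chapter 8) observe that the information need not exist, and Jiang, Li and Zhu (2020) avoid the moment condition by weighting the likelihood. We find that the relevant moment has order $4-d_N$, so that each non-zero lag saves one moment. This condition is necessary and sufficient for the oracle property to hold at all the tuning rates allowed by NR. With four or more non-zero lags, strict stationarity is enough.

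The results also separate two procedures which NR compare by simulation: penalized estimation, and post-estimation combined with an information criterion. The latter attains uniformity whenever any estimator does, while the former does so only in a narrower range.

Section 2 gives the model and two notions of uniformity, Section 3 states the results, and Section 4 works out an example. The theorems are proved in Appendix A, using lemmas from Appendix B.

## 2 Setting

Consider the model of NR (Example 1), with $q$ lags and mean known to be zero,
$$x_t=\sigma_t(\theta)z_t,\qquad \sigma_t^2(\theta)=\theta'v_t,\qquad v_t=(1,x_{t-1}^2,\dots,x_{t-q}^2)',\tag{1}$$
where the $z_t$ are i.i.d. $N(0,1)$ and
$$\theta=(\omega,\beta')'\in\Theta=[\omega_L,\omega_U]\times[0,\beta_U]^q,\qquad\omega_L>0.$$
Under $P_\theta$, the observations $x_{1-q},\dots,x_n$ come from the stationary solution. The QMLE $\bar\theta$ maximizes over $\Theta$ the function
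$$L_n(\theta)=-\tfrac12\sum_{t=1}^n\left[\log\sigma_t^2(\theta)+x_t^2/\sigma_t^2(\theta)\right].$$

The *pQMLE* $\hat\theta$ is a global maximizer of $L_n(\theta)-n\sum_jp(\beta_j)$. Here $p(0)=0$ and either
$$p'(b)=\min\{\lambda,(a\lambda-b)^+/(a-1)\}\quad\text{or}\quad p'(b)=2(\lambda-b)^+.$$
These are the SCAD penalty, with $a>2$, and the hard threshold penalty, for which we put $a=1$. The tuning parameter $\lambda=\lambda_n>0$ is deterministic and tends to zero.

For a set $A$ of lags, let $\bar\theta_A$ be the QMLE with the other lags set to zero. The *post-estimator* is $\hat\theta^{\rm p}=\bar\theta_{\hat A}$, where $\hat A$ minimizes
$$-2L_n(\bar\theta_A)+|A|g_n\tag{2}$$
over a possibly random collection of sets. We take $g_n=\log n$ (BIC) or $g_n=2\log\log n$ (HQIC). The collection must contain the support of $\bar\beta$ and, for each fixed $\theta$, the true support with probability approaching one (w.p.a.1). The exhaustive search of NR qualifies. So do the $q+1$ nested sets obtained by ranking the entries of $\bar\beta$.

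For a given $\theta_0$, let $S$ and $Z$ be the sets of non-zero and zero lags, with $d_N$ and $d_Z$ elements. Split any $\theta$ accordingly into $\delta$, which holds $\omega$ and the lags in $S$, and $\beta^Z$. A set of lags used as a subscript on a vector always includes the intercept coordinate. Put $J=E_{\theta_0}[v_{S,t}v_{S,t}'/\sigma_t^4(\theta_0)]$. An estimator $\tilde\theta$ has the *oracle limit along* $\theta_n\to\theta_0$ if, under $P_{\theta_n}$,
$$\sqrt n(\tilde\delta-\delta_n)\overset d\to N(0,2J^{-1}),\qquad\sqrt n(\tilde\beta^Z-\beta_n^Z)\overset p\to0.\tag{3}$$
It is *selection consistent* at $\theta$ if $\tilde\beta$ and $\beta$ have the same support w.p.a.1 under $P_\theta$.

We use one local and one non-local notion of uniformity. An estimator has the *regular oracle property* at $\theta_0$ if it is selection consistent there and (3) holds along every $\theta_n=\theta_0+O(n^{-1/2})$ in $\Theta$. It is *honest near* $\theta_0$ if, for some neighborhood $\mathcal U$ of $\theta_0$ in $\Theta$, it is selection consistent at every point of $\mathcal U$ and
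$$\lim_{K\to\infty}\limsup_{n\to\infty}\sup_{\theta\in\mathcal U}P_\theta(\sqrt n|\tilde\theta-\theta|>K)=0.\tag{4}$$

## 3 Theoretical Results

All theorems are stated under the following assumption.

**Assumption 1 (True values).** *Model (1) has a strictly stationary solution at $\theta_0$, with $\omega_L<\omega_0<\omega_U$ and $\max_j\beta_{0,j}<\beta_U$. The sets $S$ and $Z$ are non-empty, and $S$ has greatest common divisor one.*

The last condition holds whenever $\beta_{0,1}>0$. It excludes processes which consist of independent interleaved series.

We use two known facts. The stationary solution is unique, ergodic and a function of current and past innovations (Bougerol and Picard, 1992). Moreover, by Kesten (1973) and Basrak, Davis and Mikosch (2002, Section 3), there are $\kappa=\kappa(\theta_0)\in(0,\infty)$ and $C_0>0$ such that
$$P_{\theta_0}(|x_t|>\nu)\sim C_0\nu^{-\kappa}\quad\text{as }\nu\to\infty.\tag{5}$$
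Define
$$\tau=(\kappa+d_N)/2.$$

**Theorem 1 (Information).** *For $j\in Z$ and $r>0$, we have $E_{\theta_0}[x_{t-j}^2/\sigma_t^2(\theta_0)]^r<\infty$ if and only if $r<\tau$. In particular, the Fisher information $\frac12E_{\theta_0}[v_tv_t'/\sigma_t^4(\theta_0)]$ is finite if and only if $\kappa+d_N>4$.*

For the ratio to exceed $\nu$, the squared return must be of order $\nu$, which has probability of order $\nu^{-\kappa/2}$. This large value must also fail to reach $\sigma_t^2$. Volatility is transmitted along $d_N$ disjoint chains of lags, and each must be blocked by a small innovation, at a cost of $\nu^{-1/2}$.

**Theorem 2 (Regularity).** *An estimator with the regular oracle property at $\theta_0$ exists if and only if $\kappa+d_N\le4$. In that case the HQIC post-estimator has the property. So does the BIC post-estimator if $\kappa+d_N<4$.*

A fixed neighborhood of $\theta_0$ contains points with up to $q-1$ non-zero lags and a remaining zero. These points determine the next threshold.

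**Theorem 3 (Honesty).** *An estimator which is honest near $\theta_0$ exists if and only if $\kappa+q<5$. In that case the BIC and HQIC post-estimators are honest and satisfy (3) along every $\theta_n\to\theta_0$. Moreover, for some neighborhood $\mathcal U$ and all $\varepsilon>0$,*
$$\sup_{\theta\in\mathcal U}P_\theta(\sqrt n|\hat\theta^{\rm p}-\bar\theta|>\varepsilon)\to0.\tag{6}$$

Thus consistent selection costs nothing at the $\sqrt n$ scale. It can also be ignored when computing standard errors.

**Corollary 1.** *Let $\kappa+q<5$, and let $h\in\mathbb R^{q+1}$ satisfy $h_S\ne0$. Put*
$$\hat J=n^{-1}\sum_tv_{\hat A,t}v_{\hat A,t}'/\sigma_t^4(\hat\theta^{\rm p}),\qquad\hat s^2=2h_{\hat A}'\hat J^{-1}h_{\hat A}.$$
*Then $\sqrt n\,h'(\hat\theta^{\rm p}-\theta)/\hat s\overset d\to N(0,1)$ under $P_\theta$, uniformly over a neighborhood of $\theta_0$.*

The corollary covers the intercept, each coefficient in $S$, and the persistence $\sum_j\beta_j$. It does not cover a coefficient in $Z$ by itself, for which non-uniformity remains on a scale finer than $n^{-1/2}$.

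For the pQMLE, $\lambda$ must be large enough to dominate a heavy-tailed score, and small enough to leave small coefficients almost unbiased.

**Theorem 4 (Penalized estimation).** *The following hold for both penalties.*

*(i) If $n^{1-1/r}\lambda\to\infty$ for some $r\in(1,2]$ with $r<\tau$, then $\hat\theta$ is selection consistent at $\theta_0$ and (3) holds for $\theta_n=\theta_0$. If $\tau\le2$, selection consistency requires $\liminf n^{1-1/\tau}\lambda>0$, and it fails for some $\lambda$ with $\sqrt n\lambda\to\infty$. In particular, it fails for every $\lambda\to0$ if $\tau\le1$.*

*(ii) Let $1<\tau<2$ and $\lambda=n^{-\rho}$. The regular oracle property holds if $(\tau-1)/2<\rho<(\tau-1)/\tau$, and fails if $\rho$ is outside the closure of this interval.*

*(iii) Some sequence $\lambda$ makes $\hat\theta$ honest near $\theta_0$ if and only if $d_Z=1$ and $3/2<\tau<2$. One may then take $\lambda=n^{-\rho}$ with $1/(6-2\tau)<\rho<(\tau-1)/\tau$.*

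By (i), the conclusion of NR (Corollary 1) holds for the global maximizer, at all their tuning rates, exactly when $\kappa+d_N>4$. By Theorem 2, this is exactly when no estimator has the regular oracle property. The failures in (i) do not contradict NR, whose conditions on the likelihood derivatives describe the case of finite information.

**Remark 1.** The proofs of (3), (6) and Corollary 1 for the post-estimator use only that the collection in (2) contains the support of $\bar\beta$. They therefore also apply to the P-LASSO and P-SCAD procedures of NR, whose grids include $\lambda=0$. The presence of the true support is needed only for selection consistency.

## 4 An Illustration

Let an ARCH(2) model be fitted to ARCH(1) data with coefficient $\beta_1$. Then $\kappa$ solves $E(\beta_1z_t^2)^{\kappa/2}=1$, and stationarity holds for $\beta_1<\exp(-E\log z_t^2)\approx3.562$. Six moments require $\beta_1<15^{-1/3}\approx0.405$, whereas the information is finite for $\beta_1<(\pi/8)^{1/3}\approx0.732$. With $\lambda=n^{-\rho}$, the theorems give the following.

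| $\beta_1$ | $\kappa$ | pQMLE selection consistent | pQMLE honest | Post-estimator honest |
|---|---|---|---|---|
| $(0,\,0.732)$ | $(3,\infty)$ | for $\rho<\frac12$ | never | no |
| $(0.732,\,1)$ | $(2,3)$ | for $\rho<\frac{\kappa-1}{\kappa+1}$ | for $\frac1{5-\kappa}<\rho<\frac{\kappa-1}{\kappa+1}$ | yes |
| $[1,\,\pi/2)$ | $(1,2]$ | for $\rho<\frac{\kappa-1}{\kappa+1}$ | never | yes |
| $[\pi/2,\,3.562)$ | $(0,1]$ | never | never | yes |

For $q=3$, honest estimators exist exactly when $\beta_1+\beta_2+\beta_3>1$, and for $q\ge5$ they never exist. For a lag set like the one NR select for the S&P 500 index, with $d_N=16$, the pointwise oracle property in (1) needs no moment condition, but it cannot be made regular.

## Appendix A: Proofs

The processes for different $\theta$ are built from the same innovations. Coordinates are numbered $0,\dots,q$, with $0$ for the intercept. When $\theta$ is the true value, write
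$$W_t=v_t/\sigma_t^2(\theta),\quad\eta_t=z_t^2-1,\quad\psi_j(r)=E_\theta\min(r^2W_{j,t}^2,1),\quad\Psi(u)=\max_j\psi_j(|u_j|).$$
Then $\theta'W_t=1$, $\psi_j(r)$ is non-decreasing, and $\psi_j(r)/r^2$ is non-increasing. For $\vartheta=\theta+u\in\Theta$ and $y_t=u'W_t$, the score is given by
$$2\,\partial L_n(\vartheta)=\sum_tW_t\left[\frac{z_t^2}{(1+y_t)^2}-\frac1{1+y_t}\right].\tag{7}$$
Define also
$$R_n(\vartheta)=\sum_t\frac{z_t^2}{1+y_t}\,\mathbb I(1+y_t\le1/20),\qquad D_n(\vartheta)=n\Psi(u)+R_n(\vartheta).$$

The positive constants $c,C$ may change from line to line and are uniform over $\theta$ near $\theta_0$. The main tool, proved in Lemmas 3 and 4 below, is that for all $\vartheta\in\Theta$,
$$L_n(\vartheta)-L_n(\theta)\le\Delta_n-cD_n(\vartheta),\qquad D_n(\vartheta)\ge cn|u|^2,\tag{8}$$
where $\Delta_n$ does not depend on $\vartheta$ and $P_\theta(\Delta_n>x)\le Cx^{-1/2}$. Under $P_{\theta_n}$, all these quantities refer to $\theta=\theta_n$, and $u$ and $D_n$ are evaluated at the estimator under discussion.

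### A.1 Proof of Theorem 1

The moment is finite for $r<\tau$ by Lemma 2(b). Lemma 2(c) with $B=S$ and $\varepsilon=0$ gives $P_{\theta_0}(W_{j,t}\ge c\nu)\ge c\nu^{-\tau}$ for all $\nu\ge1$, so it is infinite for $r\ge\tau$. The remaining coordinates of $W_t$ are bounded. $\square$

### A.2 Proof of Theorem 2

For necessity we use the argument of Leeb and Pötscher (2008). Let $\tau>2$ and $j\in Z$, and obtain $\theta_n$ from $\theta_0$ by setting $\beta_j=Kn^{-1/2}$. By Lemmas 2(b) and 6, $P_{\theta_n}$ is contiguous to $P_{\theta_0}$. A selection consistent estimator therefore has $\tilde\beta_j=0$ w.p.a.1 under $P_{\theta_n}$, and so
$$P_{\theta_n}(\sqrt n|\tilde\beta_j-\beta_{n,j}|=K)\to1\quad\text{for every }K>0.\tag{9}$$
This contradicts (3).

For the post-estimator, comparison with the support of $\bar\beta$ in (2) gives $L_n(\hat\theta^{\rm p})\ge L_n(\bar\theta)-qg_n/2$. By (8), along any $\theta_n\to\theta_0$,
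$$D_n=O_p(g_n),\qquad|u|^2=O_p(g_n/n).\tag{10}$$
Hence w.p.a.1 the estimates of the lags in $S$ are positive, $\hat A\supset S$, and $\partial_SL_n(\hat\theta^{\rm p})=0$. Under $P_{\theta_0}$, if $\hat A$ strictly contains $S$ and $S$ is a candidate, then $g_n\le2[L_n(\hat\theta^{\rm p})-L_n(\theta_0)]\le2\Delta_n$. This has vanishing probability, which proves selection consistency.

Now let $\theta_n=\theta_0+O(n^{-1/2})$. If $\tau<2$, Lemma 2(c) with $B=S$ and $\nu=n^{1/4}$ gives $\psi_j(r)\ge n^cr^2$ for $j\in Z$, $r\le n^{-1/4}$ and large $n$. Then (3) follows from Lemma 5(iii).

If $\tau=2$, take $\nu=n^{\alpha/5}$, with $\alpha$ from Lemma 1(b). That lemma and the tail bound in A.1 give, for $j\in Z$,
$$E_{\theta_n}\min(W_{j,t}^2,\nu^2)\ge E_{\theta_0}\min(W_{j,t}^2,\nu^2)-C\nu^2n^{-\alpha/2}\ge c\log n.$$
Thus $\psi_j(r)\ge cr^2\log n$ for $r\le n^{-1/4}$. For HQIC, (10) yields $nu_j^2=O_p(g_n/\log n)=o_p(1)$, and Lemma 5(ii) applies. $\square$

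### A.3 Proof of Theorem 3

Suppose $\kappa+q\ge5$. Shrink $\beta_0$ slightly, and then give all but one of its zero entries sufficiently small positive values. By Lemma 1(a), this produces points $\theta_*$ arbitrarily close to $\theta_0$ with $q-1$ non-zero lags and $\kappa(\theta_*)+q-1>4$. Applying (9) at $\theta_*$ rules out honesty.

Suppose $\kappa+q<5$. Choose a compact neighborhood $\mathcal U$ on which this inequality and Assumption 1 hold, except that $Z$ may be empty. Selection consistency at each point follows as in A.2. For the uniform claims it suffices, by compactness, to consider convergent sequences $\theta_n$ in $\mathcal U$. We relabel the limit as $\theta_0$.

Along a subsequence, each $\log\beta_{n,j}/\log n$ converges in $[-\infty,0]$. Let $B\supset S$ be the set of lags for which the limit is zero. Then $\beta_{n,j}=n^{o(1)}$ on $B$, while eventually $\beta_{n,j}\le n^{-\gamma}$ off $B$, for some $\gamma\in(0,1/4]$.

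If there is a lag $j\notin B$, then $\kappa+|B|<4$. Lemma 2(c) with $\nu=n^\gamma$ and small $\varepsilon$ gives, for $r\le n^{-1/4}$,
$$\psi_j(r)/r^2\ge n^{\gamma[2-(\kappa+|B|)/2-\varepsilon]-o(1)}\ge n^c.$$

Both $\hat\theta^{\rm p}$ and $\bar\theta$ satisfy (10). Their coordinates in $B$ are therefore interior w.p.a.1, and both solve $\partial_BL_n=0$. By Lemma 5(iii) they have the same expansion, which proves (6). Since $D_n(\bar\theta)=O_p(1)$ by (8), condition (4) follows. Finally, $\bar\theta$ satisfies (3) by Lemma 5(i), and hence so does $\hat\theta^{\rm p}$. $\square$

### A.4 Proof of Corollary 1

Take $\theta_n\to\theta_0$ as in A.3. Relabeling can only enlarge $S$, so $h_S\ne0$ still holds. By (3), it suffices to show that $\hat s^2/2\overset p\to h_S'J^{-1}h_S$. With $\hat W_t=v_t/\sigma_t^2(\hat\theta^{\rm p})$,
$$\hat s^2/2=\max_w\Big[2h'w-n^{-1}\sum_t(w'\hat W_t)^2\Big],$$
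where $w$ vanishes at the lags outside $\hat A$. By consistency, Lemma 1 and the ergodic theorem, averages of bounded continuous functions of $\hat W_t$ converge in probability to the corresponding means under $\theta_0$. As $\hat W_{S,t}$ is bounded w.p.a.1, restricting $w$ to $S$ gives the lower bound $h_S'J^{-1}h_S+o_p(1)$.

For the upper bound, allow all $w$ and divide the $t$-th summand by $1+\varepsilon|\hat W_t|^2$. This gives $h'J_\varepsilon^{-1}h+o_p(1)$, where $J_\varepsilon=E_{\theta_0}[W_tW_t'/(1+\varepsilon|W_t|^2)]$ is positive definite and increases as $\varepsilon\downarrow0$. The vectors $J_\varepsilon^{-1}h$ are thus bounded. By Fatou's lemma, any limit point $w$ satisfies $E(w'W_t)^2\le h'w<\infty$. Lemma 3(b)–(c), applied to $sw$ with $s\downarrow0$, forces $w_j=0$ for $j\in Z$. Therefore
$$h'w\le2h'w-E(w'W_t)^2\le h_S'J^{-1}h_S.\qquad\square$$

### A.5 Proof of Theorem 4

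Both penalties satisfy $0\le p'\le2\lambda$ and $\lambda\min(b,\lambda)\le p(b)\le C\lambda^2$. Also, $p'\ge\lambda$ on $[0,\lambda/2]$ and $p'=0$ on $[a\lambda,\infty)$. Along any $\theta_n\to\theta_0$, (8) gives $D_n=O_p(1+n\lambda^2)$, so $u\overset p\to0$. Hence w.p.a.1 the penalty is flat at the lags in $S$, $\partial_SL_n(\hat\theta)=0$, and
$$cD_n\le\Delta_n+n\sum_{j\in Z}[p(\beta_{n,j})-p(\hat\beta_j)].\tag{11}$$

*Proof of (i).* For sufficiency, let $\theta_n=\theta_0$ and $b=n^{-1/r}$. For $j\in Z$ we have $EW_{j,t}^r<\infty$, so $\max_tbW_{j,t}\overset p\to0$ and $n\psi_j(b)=O(1)$. By (11), $u_S=O_p(n^{-1/2})$ and $np(\hat\beta_j)=O_p(1)$. Since $n\lambda^2\to\infty$, it follows that $\hat\beta_j=O_p(1/(n\lambda))$, which is both $o_p(b)$ and $o_p(\lambda)$. Thus $\max_t|y_t|\overset p\to0$, and (7) gives, w.p.a.1,
$$b|\partial_jL_n(\hat\theta)|\le\Big|\sum_t\eta_tbW_{j,t}\Big|+C\sum_t(1+z_t^2)\Big[|u_S|^2+\sum_{k\in Z}b^2W_{k,t}^2\Big].$$
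W.p.a.1 each $bW_{k,t}$ may be replaced by $\min(bW_{k,t},1)$, so the right side is $O_p(1)$. If $\hat\beta_j>0$, however, the first-order condition makes the left side at least $nb\lambda\to\infty$. So $\hat\beta_j=0$ w.p.a.1, and Lemma 5(ii) gives (3).

For necessity, let $\tau\le2$ and $j\in Z$. Let $\theta(b)$ be $\theta_0$ with $\beta_j=b$, and let $f(b)$ be $\psi_j(b)$ computed under $\theta(b)$. By Lemmas 1(b) and 2(c), $f$ is continuous near zero, $f(0)=0$ and $f(b)\ge cb^\tau$. For fixed $K$ and large $n$ there is therefore $b_n=O(n^{-1/\tau})$ with $nf(b_n)=K$.

If $\hat\theta$ is selection consistent at $\theta_0$, then $\hat\beta_j=0$ w.p.a.1 under $\theta(b_n)$, by Lemma 6. Then (11) gives $cK\le\Delta_n+2n\lambda b_n$. Choosing $K$ such that $P(\Delta_n>cK/2)\le1/2$, we obtain
$$\liminf n\lambda b_n>0.$$
This implies $\liminf n^{1-1/\tau}\lambda>0$. Moreover, $b_n=o(n^{-1/2})$ by Lemma 3(c), so the display is violated when $\sqrt n\lambda$ diverges sufficiently slowly.

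*Two claims.* Let $1<\tau<2$, and let $b=b_n$ satisfy $n^{-1/2}\le b\to0$.

*Claim A. If $\theta_n\to\theta_0$, $\max_{j\in Z}\beta_{n,j}\le b$, and $\sqrt n\lambda b^{2-\tau-\varepsilon}\to0$ for some $\varepsilon\in(0,2-\tau)$, then (3) holds.*

Lemma 2(c) with $B=S$ and $\nu=1/b$ gives $\psi_j(r)\ge\mathcal Ir^2$ for $j\in Z$ and $r\le b$, where $\mathcal I=cb^{\tau+\varepsilon-2}\to\infty$. With $r=\max_{j\in Z}\min(|u_j|,b)$, inequality (11) yields
$$n\mathcal Ir^2\le D_n\le C(\Delta_n+n\lambda r).$$
Hence $r=O_p((n\mathcal I)^{-1/2}+\lambda/\mathcal I)=o_p(n^{-1/2})$. As $b\ge n^{-1/2}$, this gives $u_j=o_p(n^{-1/2})$ on $Z$ and $D_n=o_p(\sqrt n)$. Apply Lemma 5(ii).

*Claim B. Let $b\le\lambda/4$, and let $\theta_n$ be $\theta_0$ with all zero entries replaced by $b$. If $u=O_p(n^{-1/2})$ and $u_j=o_p(b)$ for $j\in Z$, then $\sqrt n\lambda b^{2-\tau+\varepsilon}=O(1)$ for every small $\varepsilon>0$.*

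Here $|W_t|\le C/b$, so Lemma 2(b) gives $E|W_t|^2\le Cb^{\tau-\varepsilon-2}$. W.p.a.1 we have $\max_t|y_t|\le1/2$ and $0<\hat\beta_j\le\lambda/2$ for $j\in Z$. The first-order condition and (7) give
$$n\lambda\le\partial_jL_n(\hat\theta)\le\Big|\sum_t\eta_tW_{j,t}\Big|+C|u|\sum_t(1+z_t^2)|W_t|^2=O_p(\sqrt n\,b^{\tau-\varepsilon-2}),$$
which proves the claim.

*Proof of (ii).* By (i), selection consistency holds for $\rho<1-1/\tau$ and fails for $\rho>1-1/\tau$. Claim A with $b=Kn^{-1/2}$, $K\ge1$, gives (3) for $\rho>(\tau-1)/2$. Claim B with $b=n^{-1/2}$ shows that (3) fails along one such sequence for $\rho<(\tau-1)/2$.

*Proof of (iii).* The stated interval for $\rho$ is non-empty exactly when $(2\tau-3)(2-\tau)>0$. Let $d_Z=1$ and take $\rho$ in this interval. By Lemma 1(a), the same strict inequalities hold at all points with a zero lag in a small compact neighborhood. Selection consistency follows from (i) at these points, and from consistency at the others.

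To check (4), consider a convergent sequence as in A.3. If its limit has no zero lag, (11) gives $D_n=O_p(1)$. Otherwise let $j$ be the zero lag, and pass to a subsequence on which one of two cases holds.

- If $\beta_{n,j}\le2a\lambda$, Claim A applies with $b=2a\lambda$.
- If $\beta_{n,j}>2a\lambda$, the event $\hat\beta_j\le a\lambda$ implies $D_n\ge n\psi_j(a\lambda)$. By Lemma 3(c) this is of larger order than $1+n\lambda^2$, so the event has vanishing probability. Thus (11) gives $D_n=O_p(1)$.

In all cases $u=O_p(n^{-1/2})$.

Conversely, let $\hat\theta$ be honest. Theorem 3 gives $\kappa+q<5$, so $\tau<2$. Part (i) gives $\tau>1$ and $\lambda\ge cn^{-(1-1/\tau)}$ for large $n$. Take $\theta_*$ near $\theta_0$ with exactly one zero lag. Its index $\tau_*=(\kappa(\theta_*)+q-1)/2$ lies in $(1,2)$. Since $\sqrt n\lambda\to\infty$, Claim B applies at $\theta_*$ with $b=\lambda/4$, and gives $\lambda^{3-\tau_*+\varepsilon}=O(n^{-1/2})$. Hence
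$$(1-1/\tau)(3-\tau_*)\ge1/2.$$
If $d_Z\ge2$, letting $\theta_*\to\theta_0$ gives $(1-1/\tau)(5/2-\tau)\ge1/2$. This means $2\tau^2-6\tau+5\le0$, which is impossible.

So $d_Z=1$, and $\theta_*=\theta_0$ gives $\tau\ge3/2$. The same conclusion holds at the nearby points obtained by scaling up $\beta_0$, where $\kappa$ is strictly smaller. Therefore $\tau>3/2$. $\square$

## Appendix B: Auxiliary Lemmas

The lemmas hold under Assumption 1, also when $Z$ is empty. Throughout, $\mathcal U$ is a sufficiently small compact neighborhood of $\theta_0$ in $\Theta$.

**Lemma 1 (Perturbation).**

*(a) Every $\theta\in\mathcal U$ gives a stationary solution. The index $\kappa(\theta)$ is continuous, and decreases strictly when $\beta$ is scaled up. For $0<r<\kappa$, the moment $E_\theta|x_t|^r$ is bounded near $\theta_0$.*

*(b) The vector $v_t(\theta)$ is continuous in probability in $\theta$. Let $W_t^{(k)}$ be computed from $z_{t-k},\dots,z_{t-1}$, with earlier returns set to zero. For some $\alpha\in(0,1]$ and all $\theta,\tilde\theta\in\mathcal U$,*
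$$E\min(|W_t(\theta)-W_t(\tilde\theta)|,1)\le C|\theta-\tilde\theta|^\alpha,\qquad E\min(|W_t-W_t^{(k)}|,1)\le Ce^{-ck}.$$

*(c) The law of $(x_{1-q},\dots,x_0)$ is continuous in $\theta$ in total variation.*

*Proof.* We use the standard companion form. Put $X_t=(x_t^2,\dots,x_{t-q+1}^2)'$, and let $A_t$ have first row $z_t^2\beta'$, ones on the subdiagonal and zeros elsewhere. With $\Pi_k=A_0\cdots A_{1-k}$ and unit vectors $e_i$, the stationary solution is $X_0=\omega\sum_{k\ge0}\Pi_ke_1z_{-k}^2$. The function
$$\Lambda_\beta(r)=\lim_kk^{-1}\log E\|\Pi_k\|^r=\inf_kk^{-1}\log E\|\Pi_k\|^r$$
is finite and convex, with $\Lambda_\beta(0)=0$.

If $\Lambda_\beta(r)<0$, the series converges and $E|X_0|^r<\infty$. Conversely, if $E|X_0|^r<\infty$, dominated convergence gives $E|\Pi_ke_1|^r\to0$. The identity $A_te_i=\beta_iz_t^2e_1+e_{i+1}$, with $e_{q+1}=0$, extends this to all columns, so $\Lambda_\beta(r)<0$. By (5) and convexity, $\Lambda_\beta$ is negative on $(0,\kappa/2)$, zero at $\kappa/2$ and positive beyond.

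The condition $E\|\Pi_k\|^r<1$ is open in $\beta$. This gives stationarity, the moment bound and lower semicontinuity of $\kappa$, as well as $E\|\Pi_k\|^r\le Ce^{-ck}$ locally uniformly for $r<\kappa/2$. For $s<1$ and $\tilde\beta\ge s\beta$, we have $\Lambda_{\tilde\beta}(r)\ge\Lambda_\beta(r)+r\log s$, which gives upper semicontinuity. The subdiagonal part of $A_t$ has zero $q$-th power, so $\Lambda_{s\beta}(r)\le\Lambda_\beta(r)+(r/q)\log s$. This completes (a).

For (b), fix $r\le1$ with $r<\kappa/2$. In
$$X_0(\theta)-X_0(\tilde\theta)=\sum_k\Pi_k(\theta)e_1\,z_{-k}^2\,(\theta-\tilde\theta)'v_{-k}(\tilde\theta),$$
the three factors in each term are independent. The $r$-th moment is thus at most $C|\theta-\tilde\theta|^r$. The truncation error $\Pi_kX_{-k}$ has $r$-th moment at most $Ce^{-ck}$. Now raise the inequality
$$\Big|\frac v{\theta'v}-\frac{\tilde v}{\tilde\theta'\tilde v}\Big|\le C|v|\big(|v-\tilde v|+|\theta-\tilde\theta||v|\big)$$
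to the power $\alpha=r/2$ and use the Cauchy–Schwarz inequality.

For (c), the density is the mean over $X_{-q}$ of a bounded product of Gaussian densities. It is continuous in $\theta$ by (b), and Scheffé's lemma applies. $\square$

For $\theta,\vartheta\in\mathcal U$, write $V_j=v_{j,0}/\sigma_0^2(\vartheta)$, where the process is generated by $\theta$ and observed at time zero. For $\vartheta=\theta$ this is $W_{j,0}$.

**Lemma 2 (Tails).**

*(a) There are $\ell$ and a function $U$ of $z_{-\ell},\dots,z_{-1}$ such that $V_j\le U$ for all $j,\theta,\vartheta$. It satisfies $EU^{1/4}<\infty$ and, for each $\varepsilon>0$, $E[U^2\,\mathbb I(\min_{1\le k\le\ell}z_{-k}^2>\varepsilon)]<\infty$.*

*(b) For $0<r<\tau$, the moment $EV_j^r$ is bounded for $\theta,\vartheta$ near $\theta_0$.*

*(c) Let $B\supset S$ be a set of lags with largest element $k^*$, let $j\notin B$ be a lag, and let $\varepsilon>0$. For $\theta$ near $\theta_0$ and $1\le\nu\le1/\max_{k\notin B}\beta_k$,*
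$$P_\theta(W_{j,t}\ge c\beta_{k^*}\nu)\ge c\,\nu^{-(\kappa+|B|)/2-\varepsilon}.$$
*If $\theta\ge\theta_0$ coordinatewise, this holds with $\varepsilon=0$.*

*Proof.* Call an increasing sequence of integers with steps in $S$ a *path*. As $S$ is coprime, there is $F$ such that any two integers at distance at least $F$ are joined by a path. Put $i^*=\max S$.

We claim that for all large $k$ there are $d_N$ paths from $0$ to $k$ with disjoint interiors. By Menger's theorem, the largest number of such paths equals the least number of interior points whose removal destroys all paths. So remove fewer than $d_N$ points. The elements of $S$ are distinct modulo $i^*$. Hence there are $i,i'\in S$ such that the residue classes of $i$ and $k-i'$ contain no removed point. For large $k$, the interval $[i^*,k-i^*]$ contains $F+2i^*$ consecutive points that are not removed. Step from $0$ to $i$, and enter this stretch by steps of length $i^*$. Within the stretch, move to the class of $k-i'$. Continue by steps of length $i^*$ to $k-i'$, and then step to $k$. This path survives, which proves the claim.

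Fix a large $m$. For each $k\in[m,m+q)$, choose $d_N$ such paths from $-k$ to $0$. Let $T_k$ be the product of $|z_t|^{2/d_N}$ over all their interior points. Iterating (1) along one path gives $\sigma_0^2(\vartheta)\ge cx_{-k}^2\prod z_t^2$, with the product over its interior. The geometric mean of these bounds is $\sigma_0^2(\vartheta)\ge cx_{-k}^2T_k$.

With $M=\prod_{-m<t<0}(1+z_t^2)$, iteration also gives $v_{j,0}\le CM(1+\sum_kx_{-k}^2)$. Since $\sigma_0^2(\vartheta)\ge\omega_L$,
$$V_j\le CM\Big[1+\sum_{k=m}^{m+q-1}\min(x_{-k}^2,T_k^{-1})\Big].$$
Part (a) follows with $U=CM(1+\sum_kT_k^{-1})$. For (b), write $r=r_1+r_2$ with $0<r_1<\kappa/2$ and $0<r_2<d_N/2$. The $r$-th power of the minimum is at most $|x_{-k}|^{2r_1}T_k^{-r_2}$. Here $x_{-k}$ is independent of $(M,T_k)$, and $E[M^rT_k^{-r_2}]<\infty$ because $2r_2/d_N<1$. Apply Lemma 1(a).

For (c), take $m\ge F+3q$. Consider the event on which $x_{-m}^2>\nu$, $z_{-i}^2\le1/\nu$ for $i\in B$, and $1\le z_t^2\le2$ for all other $t\in(-m,0)$. Its probability is at least $c\nu^{-|B|/2}P_\theta(x_t^2>\nu)$. Put
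$$H_t=\omega+\sum_{i:\,t-i\le-m}\beta_ix_{t-i}^2,\qquad Y=\sum_{t=1-m}^{q-m}H_t.$$
On the event, $Y\ge cx_{-m}^2\ge c\nu$, and by induction $\sigma_t^2\le CY$ for $-m<t<0$. The restrictions on $z_{-i}$ and $\nu$ then give $\sigma_0^2\le CY/\nu$.

Each $t$ in the sum defining $Y$ has $x_t^2\ge H_t$, and is joined to $-j-k^*$ by a path. This path lies to the left of $-k^*$, so all squared innovations on it are at least one. Therefore $x_{-j-k^*}^2\ge cY$, and $x_{-j}^2\ge c\beta_{k^*}Y$. Thus $W_{j,0}\ge c\beta_{k^*}\nu$ on the event.

Finally, $x_t^2$ increases with $\theta$. Apply (5) at $s\theta_0$, with $s<1$ close to one, and use Lemma 1(a) to obtain $P_\theta(x_t^2>\nu)\ge c\nu^{-\kappa/2-\varepsilon}$. If $\theta\ge\theta_0$, take $s=1$. $\square$

**Lemma 3 (Truncated information).** *Let $\theta\in\mathcal U$.*

*(a) For some $\alpha'>0$, all $0<r\le\operatorname{diam}\Theta$ and $0<s\le1$, we have $\psi_j(r)\ge cr^2$ and $\psi_j(sr)\le Cs^{\alpha'}\psi_j(r)$. This remains true when $\psi_j$ is defined with $V_j$ in place of $W_{j,t}$.*

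*(b) For all $u$, $E\min((u'W_t)^2,1)\ge c\Psi(u)$.*

*(c) If $\tau\le2$ and $j\in Z$, then $\psi_j(r)/r^2\to\infty$ as $(\theta,r)\to(\theta_0,0)$.*

*Proof.* We prove (a) and (c) for $V_j$. As $\theta,\vartheta\to\theta_0$, it converges in probability to $W_{j,0}(\theta_0)$. Since $\psi_j(r)/r^2=E\min(V_j^2,r^{-2})$, this gives the lower bound in (a). It also gives (c), by Fatou's lemma and Lemma 2(c).

If $j\notin Z$ or $\tau>2$, then $EV_j^2\le C$, and the rest of (a) is immediate. Otherwise fix $K>1$, and let $V_j^*$ be $V_j$ with one $z_{-k}^2$ replaced by $Kz_{-k}^2$. The numerator and denominator of $V_j$ are affine in $z_{-k}^2$ with non-negative coefficients, so $V_j\le KV_j^*$. On $[-1,1]$, the density of $\sqrt Kz_{-k}$ is at most $(e/K)^{1/2}$ times that of $z_{-k}$. Hence
$$E\big[\min(r^2V_j^2/K^2,1)\,\mathbb I(z_{-k}^2\le1/K)\big]\le(e/K)^{1/2}\psi_j(r).$$
Sum over $k\le\ell$, and use Lemma 2(a) on the remaining event, to obtain
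$$\psi_j(r/K)\le\ell(e/K)^{1/2}\psi_j(r)+C_Kr^2.$$
Choose $K$ so that the first coefficient is at most $1/4$. By (c), $C_Kr^2\le\psi_j(r)/4$ for small $\mathcal U$ and $r\le r_0$, say. Then $\psi_j(r/K)\le\psi_j(r)/2$, and iteration proves (a) for $r\le r_0$. For larger $r$, use $\psi_j(sr)\le(r/r_0)^2\psi_j(sr_0)$.

For (b), let $v^{[k]}$ be $v_0$ with $z_{-k}^2$ halved, for $1\le k\le q$, and put $v^{[0]}=v_0$. This operation halves $x_{-k}^2$, leaves earlier squared returns unchanged, and reduces later ones by at most half. Therefore
$$|u_k|x_{-k}^2\le2|u'v^{[0]}|+2|u'v^{[k]}|+\sum_{1\le i<k}|u_i|x_{-i}^2.$$
By induction, $|u_j|v_{j,0}\le C\sum_k|u'v^{[k]}|$ for $j\ge1$, and then also for $j=0$. As $\theta'v^{[k]}\le\theta'v_0$, it follows that
$$|u_j|W_{j,0}\le C\sum_k|u'v^{[k]}|/\theta'v^{[k]}.$$
The density of $z_{-k}/\sqrt2$ is at most $\sqrt2$ times that of $z_{-k}$. Squaring, truncating at one and taking expectations proves (b). $\square$

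**Lemma 4 (Likelihood bound).** *The bounds in (8) hold for all $n$ and $\theta\in\mathcal U$.*

*Proof.* The second bound follows from Lemma 3(a). For the first, $2[L_n(\theta+u)-L_n(\theta)]=\sum_tl(y_t,z_t)$, where
$$l(y,z)=(z^2-1)\frac y{1+y}-\varphi(y),\qquad\varphi(y)=\log(1+y)-\frac y{1+y}.$$

*Step 1: a smooth majorant.* For $y\ge7$, we have $l\le z^2-2$. For $1+y\le1/12$, the inequality $\log w\le w/2$ with $w=z^2/(1+y)$ gives
$$l\le-2z^2-\log z^2-\frac{z^2}{4(1+y)}.$$
Note that $c_0=2+E\log z_t^2\approx0.73$ is positive.

Take smooth functions $\chi_\pm$ with values in $[0,1]$. Let $\chi_-$ be one for $1+y\le1/20$ and zero for $1+y\ge1/12$. Let $\chi_+$ be zero for $y\le7$ and one for $y\ge8$. Put $\chi_0=1-\chi_--\chi_+$ and
$$G=\chi_0\frac y{1+y}-2\chi_-+\chi_+,\qquad H=\chi_0\varphi+c_0\chi_-+\chi_+,\qquad\zeta_t=E\log z_t^2-\log z_t^2.$$
Combining the three expressions for $l$ with these weights gives
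$$\sum_tl(y_t,z_t)\le M_n(u)-nEH(y_t)-R_n(\theta+u)/4,\tag{12}$$
where
$$M_n(u)=\sum_t\big[G(y_t)\eta_t+\chi_-(y_t)\zeta_t-H(y_t)+EH(y_t)\big].$$
Since $H(y)\ge c\min(y^2,1)$, Lemma 3(b) gives $EH(y_t)\ge c_1\Psi(u)$ for some $c_1>0$.

*Step 2: a maximal inequality.* For $\mu>0$, the set $\mathcal B=\{u\in\Theta-\theta:\Psi(u)\le\mu\}$ is a box containing zero. We show that
$$E\sup_{\mathcal B}|M_n|\le C\sqrt{n\mu}.\tag{13}$$
For a non-empty set $I\subset\{0,\dots,q\}$, let $\partial^I=\prod_{j\in I}\partial/\partial u_j$, and let $\mathcal B^I$ be the part of $\mathcal B$ where the other coordinates vanish. As $M_n(0)=0$, repeated integration gives
$$\sup_{\mathcal B}|M_n|\le\sum_I\int_{\mathcal B^I}|\partial^IM_n(u)|\,du.\tag{14}$$

Fix $u\in\mathcal B^I$ and $j\in I$ with $u_j\neq0$. Write $u^I=\prod_{i\in I}u_i$ and $w_{i,t}=\min(|u_i|W_{i,t},1)$. The negative terms in $y_t=\sum_iu_iW_{i,t}$ sum to at least $-\theta'W_t=-1$. The derivatives of $G$, $\chi_-$ and $H$ at $y_t$ therefore vanish unless $\sum_i|u_i|W_{i,t}\le10$. Consequently $u^I\partial^IG(y_t)$ and $u^I\partial^I\chi_-(y_t)$ are bounded in absolute value by $Cw_{j,t}$. The two martingale terms of $u^I\partial^IM_n$ thus have variance at most $Cn\psi_j(|u_j|)$.

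For $f_t=u^I\partial^IH(y_t)$, use also $H'(0)=0$ to obtain $|f_t|\le Cw_{j,t}\max_iw_{i,t}$. Hence $E|f_t|\le C(\mu\psi_j(|u_j|))^{1/2}$. There are three bounds on $|\operatorname{Cov}(f_0,f_k)|$.

- It is at most $CE|f_0|$, since $f_t$ is bounded.
- For $k\ge\ell$ it is at most $C|u_j|^{1/4}E|f_0|$. Indeed, $|f_k|\le C(|u_j|U_k)^{1/4}$, where the time shift $U_k$ of the variable in Lemma 2(a) is independent of $f_0$.
- It is at most $Ce^{-ck}$ by Lemma 1(b). Indeed, $f_t$ is a bounded Lipschitz function of $W_t$ on $\{W\ge0:\theta'W=1\}$, uniformly in $u$.

Use the first for $k<\ell$, the second up to a large multiple of $\log(2+1/|u_j|)$, and the third beyond. The covariances then sum to at most $C(E|f_0|+u_j^2)$. Since $u_j^2\le C\psi_j(|u_j|)\le C\mu$, we conclude that
$$E|u^I\partial^IM_n(u)|^2\le Cn\mu^{1/2}\min_{j\in I}\psi_j(|u_j|)^{1/2}.$$

Let $r_j=\max_{\mathcal B}|u_j|$. Lemma 3(a) gives $\psi_j(|u_j|)\le C\mu(|u_j|/r_j)^{\alpha'}$. Bounding the minimum by the geometric mean, we obtain
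$$E|\partial^IM_n(u)|\le C\sqrt{n\mu}\prod_{j\in I}\frac{(|u_j|/r_j)^{\alpha'/(4|I|)}}{|u_j|}.$$
The integral of the product over $\mathcal B^I$ is bounded by a constant, so (14) proves (13).

*Step 3: peeling,* as in van de Geer (2000). Put $\Delta_n=\sup_u[M_n(u)-c_1n\Psi(u)/2]\ge0$. Apply (13) and Markov's inequality on $\{n\Psi\le x\}$ and on the sets $\{2^kx<n\Psi\le2^{k+1}x\}$, $k\ge0$. This gives $P(\Delta_n>x)\le C\sum_k(2^kx)^{-1/2}\le Cx^{-1/2}$. Now (8) follows from (12). $\square$

**Lemma 5 (Expansion).** *Let $\theta_n\to\theta_0$, and let $B\supset S$ be a set of lags with $K_n=1+\max_{j\in B}1/\beta_{n,j}=n^{o(1)}$. Let $\tilde\theta=\theta_n+u\in\Theta$ satisfy $\partial_BL_n(\tilde\theta)=0$ w.p.a.1, and assume one of the following:*

*(i) $B=S$, $D_n=O_p(1)$, and either $\tau\le2$ or $Z$ is empty;*

*(ii) $B=S$, $\tau>1$, $D_n=o_p(\sqrt n)$, and $u_j=o_p(n^{-1/2})$ for $j\in Z$;*

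*(iii) $D_n=O_p(\log n)$, and $\psi_j(r)\ge n^cr^2$ for all lags $j\notin B$, $r\le n^{-1/4}$ and large $n$.*

*Then $u_j=o_p(n^{-1/2})$ for lags $j\notin B$, and*
$$\sqrt n\,u_B=J_n^{-1}n^{-1/2}\sum_t\eta_tW_{B,t}+o_p(1),\qquad J_n=n^{-1}\sum_t(2z_t^2-1)W_{B,t}W_{B,t}'.$$
*If $B=S$, then (3) holds.*

*Proof.* Put $N_j(r)=\sum_t(1+z_t^2)\min(rW_{j,t},1)$. We first show that, with $j$ ranging over the lags outside $B$,
$$K_n^3\Big[D_n+\sum_jN_j(|u_j|)\Big]=o_p(\sqrt n).\tag{15}$$
Under (ii), this follows from $EW_{j,t}\le C$. For the other cases, Lemma 2(a) and the Cauchy–Schwarz inequality give, for deterministic $r$ and $\nu$,
$$EN_j(r)\le Cn\big[r\nu+\psi_j(r)^{1/2}\nu^{-1/8}\big].$$

Under (i), fix $x$ and let $r$ be the largest number up to $\operatorname{diam}\Theta$ with $n\psi_j(r)\le x$. Then $|u_j|\le r$ on $\{D_n\le x\}$, and $r=o(n^{-1/2})$ by Lemma 3. Letting $\nu\to\infty$ slowly gives $EN_j(r)=o(\sqrt n)$.

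Under (iii), use $x\log n$ in place of $x$. Then $r\le n^{-1/2-c/3}$ for large $n$, and $\nu=n^{c/6}$ gives $EN_j(r)\le n^{1/2-c'}$ for some $c'>0$. This proves (15) and the claim about $u_j$.

Next, write $y_t=u_B'W_{B,t}+\xi_t$. We have $|W_{B,t}|\le CK_n$, and $K_n|u|\overset p\to0$ by (8) and (15). If $|\xi_t|\le1/2$, the bracket in (7) equals
$$\eta_t-(2z_t^2-1)u_B'W_{B,t}+O\big((1+z_t^2)(K_n^2|u|^2+|\xi_t|)\big).$$
If $|\xi_t|>1/2$, use $|W_{B,t}|/(1+y_t)=|v_{B,t}|/\sigma_t^2(\tilde\theta)\le CK_n$. The $B$-coordinates of the summand in (7) are then bounded by $CK_n$ times the sum of $1+z_t^2$ and the $t$-th term of $R_n$. Together, these bounds give, w.p.a.1,
$$\Big|\sum_t\eta_tW_{B,t}-nJ_nu_B\Big|\le CK_n^3\Big[n|u|^2+R_n+\sum_jN_j(|u_j|)\Big]=o_p(\sqrt n).$$

Now $J_n=n^{-1}\sum_tW_{B,t}W_{B,t}'+O_p(K_n^2n^{-1/2})$. The first term dominates the average of $W_{B,t}W_{B,t}'/(1+|W_t|^2)$. By Lemma 1(b) and ergodicity this average converges, and its limit is positive definite because the lagged returns have a joint density. So $J_n^{-1}=O_p(1)$, and the expansion follows.

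If $B=S$, then $W_{S,t}$ is bounded and converges in $L^2$ to its version under $\theta_0$. Thus $J_n\overset p\to J$. The central limit theorem for stationary ergodic martingale differences, with $E\eta_t^2=2$, gives (3). $\square$

**Lemma 6 (Contiguity).** *Let $j\in Z$, and let $\theta_n$ be $\theta_0$ with $\beta_j=b_n\to0$. If $n\psi_j(b_n)$, computed under $\theta_n$, is bounded, then $P_{\theta_n}$ is contiguous to $P_{\theta_0}$.*

*Proof.* Work under $P_{\theta_n}$ and put $\xi_t=b_nx_{t-j}^2/\sigma_t^2(\theta_0)$. Since $b_nW_{j,t}=\xi_t/(1+\xi_t)$, the quantity $nE\min(\xi_t^2,1)$ is bounded. Lemma 3(a) with $\vartheta=\theta_0$ gives, for $K\ge1$,
$$P\Big(\sum_t\xi_t^2>K^2\Big)\le nE\min(\xi_t^2/K^2,1)\le CK^{-\alpha'}.$$
Thus $\sum_t\xi_t^2=O_p(1)$. Stopping before this predictable sum exceeds $K^2$ shows that $\sum_t\eta_t\xi_t=O_p(1)$. Hence
$$2[L_n(\theta_n)-L_n(\theta_0)]=\sum_t[z_t^2\xi_t-\log(1+\xi_t)]\le\sum_t\eta_t\xi_t+\tfrac12\sum_t\xi_t^2=O_p(1).$$
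The likelihood ratio of the initial values tends to one in probability, by Lemma 1(c). So $dP_{\theta_n}/dP_{\theta_0}$ is tight under $P_{\theta_n}$, which implies contiguity. $\square$

## References

Basrak, B., R.A. Davis and T. Mikosch (2002): "Regular Variation of GARCH Processes", *Stochastic Processes and their Applications*, 99, 95–115.

Bougerol, P. and N. Picard (1992): "Stationarity of GARCH Processes and of Some Nonnegative Time Series", *Journal of Econometrics*, 52, 115–127.

Fan, J. and R. Li (2001): "Variable Selection via Nonconcave Penalized Likelihood and its Oracle Properties", *Journal of the American Statistical Association*, 96, 1348–1360.

Francq, C. and J.M. Zakoïan (2007): "Quasi-Maximum Likelihood Estimation in GARCH Processes When Some Coefficients Are Equal to Zero", *Stochastic Processes and their Applications*, 117, 1265–1284.

——— (2009): "Testing the Nullity of GARCH Coefficients: Correction of the Standard Tests and Relative Efficiency Comparisons", *Journal of the American Statistical Association*, 104, 313–324.

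——— (2010): *GARCH Models: Structure, Statistical Inference and Financial Applications*. Chichester: Wiley.

Ibragimov, I.A. and R.Z. Has'minskii (1981): *Statistical Estimation: Asymptotic Theory*. New York: Springer.

Jiang, F., D. Li and K. Zhu (2020): "Non-Standard Inference for Augmented Double Autoregressive Models with Null Volatility Coefficients", *Journal of Econometrics*, 215, 165–183.

Kesten, H. (1973): "Random Difference Equations and Renewal Theory for Products of Random Matrices", *Acta Mathematica*, 131, 207–248.

Kock, A.B. (2016): "Consistent and Conservative Model Selection with the Adaptive Lasso in Stationary and Nonstationary Autoregressions", *Econometric Theory*, 32, 243–259.

Leeb, H. and B.M. Pötscher (2008): "Sparse Estimators and the Oracle Property, or the Return of Hodges' Estimator", *Journal of Econometrics*, 142, 201–211.

Nielsen, H.B. and A. Rahbek (2023): "Penalized Quasi-Likelihood Estimation and Model Selection in Time Series Models with Parameters on the Boundary", *arXiv:2302.02867*.

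Pötscher, B.M. (2009): "Confidence Sets Based on Sparse Estimators Are Necessarily Large", *Sankhyā A*, 71, 1–18.

Reichold, K. and U. Schneider (2025): "Beyond the Oracle Property: Adaptive LASSO in Cointegrating Regressions with Local-to-Unity Regressors", *arXiv:2510.07204*.

van de Geer, S. (2000): *Empirical Processes in M-Estimation*. Cambridge: Cambridge University Press.

Yang, Y. (2005): "Can the Strengths of AIC and BIC Be Shared?", *Biometrika*, 92, 937–950.
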